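# Regret Lower Bounds for Active Learning Algorithm Selection with Overlapping Candidates

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta algorithms for batch active learning fill each batch of $B$ examples by interleaving calls to $M$ candidate algorithms that share one pool. For TAILOR, Zhang et al. (2023) prove Bayesian regret $\widetilde O(B\sqrt{MT})$ over $T$ rounds, assuming that each candidate returns iid labels. We ask how far this guarantee extends when that assumption is dropped and the candidates are arbitrary rankings of the pool.

If the rankings are disjoint, known methods keep the same rate against the best fixed interleaving. We show that overlap makes this impossible. For every $\varepsilon>0$ there is a $C$ such that, for large $B$ and $C\log_2 B\le M\le 2^{B^{1/C}}$, every meta algorithm has worst-case regret at least $B^{1-\varepsilon}\min\{T,\sqrt{MBT}\}$. This is tight up to $B^{\varepsilon}$ and a logarithmic factor. The proof builds rankings that decode an error-correcting code written in the order of the calls. As a partial converse, for each fixed $M$, polylogarithmically many rounds in $B$ suffice to reach any constant regret per label.

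## 1 Introduction

No single active learning algorithm is best on every dataset, so it is natural to let a bandit algorithm choose among several. In the framework of Zhang, Shao, Verma and Nowak (2023), a meta algorithm chooses a sequence of $B$ calls to candidate algorithms in every round. Each call returns an example that is not yet in the batch, and the whole batch is then labeled. We call such a sequence a *schedule*.

The analysis of their algorithm, TAILOR, assumes that every call to a candidate returns an independent label from a fixed distribution. For a fixed reward, the best schedule then repeats a single candidate. Real candidates behave differently. Their quality varies along their rankings, and one candidate may remove an example that another would have taken. Indeed, Zhang et al. attribute their strongest empirical result to a combination of candidates.

In this paper we determine the cost of learning the best combination, provided that there are at least logarithmically many candidates. The table shows the resulting rates for large $T$.

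| Benchmark | Rankings | Regret |
|---|---|---|
| Best candidate | arbitrary | $\widetilde O(B\sqrt{MT})$, known methods |
| Best schedule | disjoint | $O(B\sqrt{MT})$, known methods |
| Best multiset, run in index order ($M\le B$) | arbitrary | $BM^{1-o(1)}\sqrt T$, up to logarithms |
| Best schedule ($\log B\ll M\le \mathrm{poly}(B)$) | arbitrary | $B^{3/2\pm o(1)}\sqrt{MT}$ |

Our contributions are the following.

- We prove a nearly tight lower bound against schedules with at most $s$ runs, for large $s$ and $C\log_2 s\le M\le 2^{s^{1/C}}$. The regret is $B\min\{T,\sqrt{sMT}\}$ up to $s^{\varepsilon}$ and a logarithm (Theorem 5.2). The lower bound holds with iid rounds, a known prior, a fixed reward and fully visible rankings.
- For sufficiently large $B$ and $T$, the optimal coefficient of $B\sqrt T$ against the best schedule is at least exponential in $M$ (Corollary 5.3).
- Meta algorithms that look only at labels, as TAILOR does, fare much worse. With $M\ge C\log_2 B$ and large $B$, their worst-case regret against the best schedule is at least $B^{1-\varepsilon}T$ for superpolynomially many rounds (Theorem 5.4).
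- For every $M$, we prove regret $\widetilde O(M^2BT^{1-1/(\lfloor M/2\rfloor+3)})$ against the best schedule (Theorem 5.5). So the number of candidates in our lower bound must grow as $\varepsilon\to0$.

## 2 Related Work

**Algorithm Selection in Active Learning.** Baram et al. (2004) and Hsu and Lin (2015) treat candidate algorithms as experts in a bandit problem. Zhang et al. (2023) give the batched framework used here. Recent selection methods include Yin et al. (2026) and Gupta and Lopez (2026). We know of no earlier regret lower bound that accounts for candidates competing for examples within a batch.

**Combinatorial Bandits.** Labeling a batch gives semi-bandit feedback. The disjoint case is covered by Audibert et al. (2014). Exponential weights over a finite policy class (Auer et al., 2002; Kale et al., 2010) covers the general case, at the price of the logarithm of the class size. Lower bounds for general policy classes are free to choose the policies. Ours are prescribed, and changing one call in a schedule replaces at most one example in the batch. The usual embedding of an $M$-armed bandit gives only $\Omega(B\sqrt{MT})$.

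**Picking Sequences and Comparator Circuits.** In fair division, schedules are called picking sequences (Bouveret and Lang, 2011). Greedy matching is known to simulate comparator circuits (Mayr and Subramanian, 1992; Cook et al., 2014), and our gates adapt that idea. We additionally need one schedule to serve many circuits, using few candidates and producing an output that occupies nearly the whole batch.

**Codes with Disjoint Recovery Sets.** Our base code is a classical finite-geometry code (Rudolph, 1967). Disjoint recovery sets and product constructions appear in batch codes and PIR codes (Ishai et al., 2004; Fazeli et al., 2015). Gupta, Guruswami and Singhal (2024) decode tensor codes recursively in one pass with little memory. The near-orthogonality argument for Theorem 5.4 comes from statistical query lower bounds (Blum et al., 1994).

## 3 Problem Statement

### 3.1 Notation

There are $M\ge2$ candidates and $T$ rounds, with batch size $B$. A schedule is a sequence $\alpha\in[M]^B$. A *run* is a maximal stretch of consecutive calls to one candidate.

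Let $\Pi_s$ be the set of schedules with at most $s$ runs. Thus $\Pi_1$ consists of the single candidates and $\Pi_B$ contains all schedules. Let $\Pi_\uparrow$ be the set of nondecreasing schedules, which are the multisets of candidates run in index order.

### 3.2 Selection from a Shared Pool

**Assumption 3.1.** In each round, each candidate has a ranking of the unlabeled pool. A call returns the candidate's highest-ranked example that is not yet in the batch.

Score-based methods such as confidence sampling have this form. The assumption is a special case of the decomposability assumption of Zhang et al., so our lower bounds apply to their general framework. We do not make their iid assumption.

Each round $t$ proceeds as follows.

1. Nature fixes the rankings and a reward $r_t(x)\in[0,1]$ for each example, possibly depending on the past. It reveals the rankings.
2. The meta algorithm chooses any schedule $\alpha^t$.
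3. The meta algorithm collects and observes the reward of each selected example.

Let $S_t(\alpha)$ be the batch that $\alpha$ would select in round $t$, and write $r_t(S)=\sum_{x\in S}r_t(x)$. The regret against a class $\Pi$ is
$$
R(\Pi)=\max_{\alpha\in\Pi}\ \mathbb E\sum_{t=1}^T\big[r_t(S_t(\alpha))-r_t(S_t(\alpha^t))\big].
$$
We write $R^*(\Pi)$ for its minimax value. A meta algorithm is *label-only* if its choices depend only on its own randomness, its past schedules and the label sequences they returned.

With iid labels and fixed reward weights, $R(\Pi_B)$ equals the regret studied by Zhang et al. Their benchmark may also change when the weights change, and our upper bounds do not cover that feature. Our lower bounds use one binary label $y$ and their search reward $r=y$, so this distinction does not affect them.

## 4 Computing with Overlapping Rankings

We construct schedules that store a long message and rankings that read it. Section 4.1 gives the gates, Section 4.2 assembles them into a decoder, and Section 4.3 defines the hard instance.

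### 4.1 Registers and Gates

An example is *available* if it is not yet in the batch. A *register* of size $a$ is a pair $X=(X^0,X^1)$ of disjoint blocks of $a$ examples. It *holds* the bit $x$ if all of $X^x$ is available and none of $X^{1-x}$ is. It is *spent* if both blocks have been taken entirely.

Each gate writes to a fresh register $Z$. It uses at most three candidates and appends a segment to the ranking of each. For now, suppose that every example in their earlier segments has been taken.

- **LOAD.** Two candidates receive the segments $(Z^1)$ and $(Z^0)$. Calling the first $a$ times makes $Z$ hold $0$. Calling the second instead makes $Z$ hold $1$.

- **MERGE.** The inputs $X_1,\dots,X_\tau$ have size $a$ and hold the same bit, and $Z$ has size $\tau a$. For each $b\in\{0,1\}$, one candidate receives $(X_1^b,\dots,X_\tau^b,Z^b)$ and is called $\tau a$ times. It takes the input blocks if the common bit is $b$, and takes $Z^b$ otherwise. The inputs are then spent and $Z$ holds their bit.

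- **XOR.** The inputs $X,Y$ and the output $Z$ have size $a$. Three candidates receive the segments below and are called $a$ times each, from left to right. The table shows the block that each takes.

| $(x,y)$ | $(X^0,Y^0,Z^1)$ | $(X^1,Y^1,Z^1)$ | $(Y^0,Y^1,Z^0)$ | Left available |
|---|---|---|---|---|
| $(0,0)$ | $X^0$ | $Z^1$ | $Y^0$ | $Z^0$ |
| $(1,1)$ | $Z^1$ | $X^1$ | $Y^1$ | $Z^0$ |
| $(0,1)$ | $X^0$ | $Y^1$ | $Z^0$ | $Z^1$ |
| $(1,0)$ | $Y^0$ | $X^1$ | $Z^0$ | $Z^1$ |

So XOR spends its inputs and leaves $Z$ holding $x\oplus y$.

A gate's segments contain only examples from its inputs and its output. Once its output is spent, its candidates therefore satisfy the supposition above again and can be reused.

### 4.2 A Decoder

The gates never duplicate a bit. To obtain a large register, we recover the same bit many times from disjoint parts of a codeword and merge the results.

Fix an integer $m\ge2$ and the smallest power of two $q\ge(2m)^m$. Put
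$$
n=q^m,\qquad \tau=1+\frac{n-1}{q-1},\qquad\text{so that}\qquad q^{m-1}\le\tau\le n/2 .
$$
Let $\mathcal C$ be the space of functions $\mathbb F_q^m\to\mathbb F_2$ that sum to zero on every affine line.

**Lemma 4.1.** $\dim\mathcal C\ge q^{m-1}$.

*Proof.* The defining equations have coefficients in $\{0,1\}$, so their solution space has the same dimension over $\mathbb F_2$ as over $\mathbb F_q$. Over $\mathbb F_q$, every polynomial of total degree at most $q-2$ is a solution, because $\sum_{x\in\mathbb F_q}x^e=0$ for $0\le e\le q-2$. These polynomials define distinct functions. The dimension is therefore at least $\binom{q-2+m}{m}\ge (q-1)^m/m!\ge q^m/(2m)^m\ge q^{m-1}$. ∎

The value of a codeword at a point can be recovered in $\tau$ disjoint ways. One reads the point itself. Each of the others sums the remaining points of a line through it.

**Proposition 4.2 (Proof in Appendix A).** Let $g,w,u\ge1$ be integers, and put $k=q^{(m-1)g}$ and $A=u\tau^g$. There are

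- rankings $\mathcal R(c)$ for $6ng+9$ candidates, indexed by queries $c\in[k]^w$, and
- call sequences $\beta(\sigma)$, indexed by messages $\sigma\in\{0,1\}^k$, each with at most $10wn^g$ runs and $10wn^gu$ calls,

such that running $\beta(\sigma)$ on $\mathcal R(c)$ leaves a register $Z$ of size $A$ holding $\sigma_{c_1}\oplus\dots\oplus\sigma_{c_w}$. With at most $20wn^g$ candidates instead, every $\beta(\sigma)$ can be made nondecreasing.

The calls do not depend on the query, and the rankings do not depend on the message.

### 4.3 The Hard Instance

Let $H\ge1$ and $\gamma\in(0,1/2]$ be parameters. Each round uses a fresh part of the pool.

**Rankings.** Draw $c_t$ uniformly from $[k]^w$ and give the decoder candidates the rankings $\mathcal R(c_t)$. For each $h\in[H]$ and $b\in\{0,1\}$, add a candidate $(h,b)$ with ranking
$$
(Z^{1-b},\ F_h^b,\ W_h^b).
$$
The blocks $F_h^b$ and $W_h^b$ have size $A$ and are private to this candidate. Append $B$ private filler examples to every ranking, so that its later entries are never reached. All remaining candidates, of which there will be at least one, start with their fillers.

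**Labels.** The hidden parameter $(h^*,\sigma)$ is uniform on $[H]\times\{0,1\}^k$. Write $\chi_\sigma(c)=(-1)^{\sigma_{c_1}+\dots+\sigma_{c_w}}$. Given $c_t$, draw independent signs $Y_{t,h}\in\{\pm1\}$, with mean $\gamma\chi_\sigma(c_t)$ for $h=h^*$ and mean zero otherwise. Every example in $W_h^b$ has label $(1+(-1)^bY_{t,h})/2$. All other labels are independent fair bits. Given the parameter, the rounds are iid.

**A good schedule.** Run $\beta(\sigma)$, call $(h^*,0)$ and then $(h^*,1)$ for $2A$ calls each, and complete the batch with a filler candidate. Suppose $Z$ holds $z$. Candidate $(h^*,1-z)$ takes $Z^z$ and $F_{h^*}^{1-z}$, while candidate $(h^*,z)$ takes $F_{h^*}^z$ and $W_{h^*}^z$. The expected reward is $B/2+\gamma A/2$ for every query.

For the meta algorithm's batch $S_t=S_t(\alpha^t)$, define
$$
\xi_t=\frac{|S_t\cap W_{h^*}^0|-|S_t\cap W_{h^*}^1|}{A}\in[-1,1],\qquad G=\sum_{t=1}^T\chi_\sigma(c_t)\xi_t .
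$$
Its expected total reward is $BT/2+(\gamma A/2)\,\mathbb EG$. Hence, for any class $\Pi$ containing the good schedules,
$$
\mathbb E_{h^*,\sigma}R(\Pi)\ \ge\ \frac{\gamma A}{2}\,(T-\mathbb EG).\tag{1}
$$

## 5 Analysis

We first record what existing methods give. We claim no novelty for this proposition.

**Proposition 5.1 (after Audibert et al., 2014, and Auer et al., 2002; see Appendix D).**

(a) If the top $B$ entries of the rankings are disjoint in every round, a label-only algorithm achieves $R(\Pi_B)\le 2B\sqrt{2MT}$.

(b) For arbitrary rankings, $R^*(\Pi_s)\le B\min\{T,\sqrt{2sMT\ln(MB)}\}$.

Our main result shows that the additional factor $\sqrt s$ in (b) is essentially unavoidable.

**Theorem 5.2 (Proof in Appendix B).** For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Suppose $C\le s\le B$ and $C\log_2s\le M\le2^{s^{1/C}}$. For every $T\ge1$ there is a prior over environments with iid rounds and binary rewards under which every meta algorithm has
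$$
\mathbb E\,R(\Pi_s)\ \ge\ s^{-\varepsilon}B\min\{T,\sqrt{sMT}\}.
$$
If also $M\ge4s$, the same bound holds against $\Pi_s\cap\Pi_\uparrow$.

The proof combines two obstacles. The message has almost $s$ bits and controls almost $B$ labels per round. In addition, the relevant pair of candidates looks like noise until a constant fraction of the message can be learned. The meta algorithm must therefore pay the cost of learning the message at many pairs.

**Corollary 5.3.** Fix $\varepsilon\in(0,1)$, and let $C$ be as in Theorem 5.2.

(a) If $B\ge C$ and $C\log_2B\le M\le2^{B^{1/C}}$, then $R^*(\Pi_B)\ge B^{1-\varepsilon}\min\{T,\sqrt{MBT}\}$.

(b) For all sufficiently large $M\le B$,
$$M^{-\varepsilon}B\min\{T,M\sqrt T\}\ \le\ R^*(\Pi_\uparrow)\ \le\ BM\sqrt{2T\ln(MB)}.$$

(c) There is an absolute $c_0>0$ such that $R^*(\Pi_B)\ge2^{c_0M}B\sqrt{MT}$ for all sufficiently large $M$, all $B\ge2^M$ and all $T\ge M2^M$.

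*Proof.* For (a), take $s=B$. For the lower bound in (b), use Theorem 5.2 with $\varepsilon/2$ and $s=\lfloor M/4\rfloor$. The upper bound follows from $\Pi_\uparrow\subseteq\Pi_M$. For (c), use Theorem 5.2 with $\varepsilon=1/4$, its corresponding $C$, and $s=\lfloor2^{M/C}\rfloor$. ∎

The algorithm in Proposition 5.1(b) reads the rankings. The next theorem shows that it must.

**Theorem 5.4 (Proof in Appendix C).** For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Suppose $C\le s\le B$, $M\ge C\log_2s$ and $T\le2^{s^{1/C}}/B^2$. There is a prior over environments with iid rounds under which every label-only meta algorithm has
$$\mathbb E\,R(\Pi_s)\ge s^{-\varepsilon}BT.$$

Finally, a bounded number of candidates cannot make full use of the fine order of the calls.

**Theorem 5.5 (Proof in Appendix E).** Under Assumption 3.1, for all $M,B,T$,
$$
R^*(\Pi_B)\le\Big(20M^2+M\sqrt{2\ln(MB)}\Big)\,B\,T^{1-\frac1{\lfloor M/2\rfloor+3}} .
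$$

Taking $T=B\to\infty$ shows that the bound in Corollary 5.3(a) fails for fixed $M$ whenever $\varepsilon<1/(\lfloor M/2\rfloor+3)$.

### 5.1 Time Complexity

The lower bounds hold regardless of computation. Reading the top $B$ entries of every ranking takes $MB$ calls and no labels. The algorithms in Proposition 5.1(b) and Theorem 5.5 keep one weight per schedule in their class, and we make no efficiency claim for them.

### 5.2 Future Work

We have not determined the rate when $M=o(\log B)$. In particular, it is open whether $R^*(\Pi_B)\le f(M)B\sqrt T$ for some function $f$. By Corollary 5.3(c), any such $f$ is at least exponential. It is also open how much of the factor $s^\varepsilon$ in Theorem 5.2 can be removed.

## 6 Combining Candidate Algorithms

Our instances are engineered and their constants are large. They do not contradict the theorem of Zhang et al. under its iid assumption, and they do not predict TAILOR's empirical performance. They show which extensions of that theorem are possible. The rate $\widetilde O(B\sqrt{MT})$ survives dependent labels if one competes with a single fixed candidate or keeps the rankings disjoint. Competing at that rate with combinations of overlapping candidates requires further assumptions.

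## A Construction Details

### A.1 Proof of Proposition 4.2

**Encoding.** Let $\mathcal C^{\otimes j}$ consist of the binary arrays on $(\mathbb F_q^m)^j$ that belong to $\mathcal C$ whenever all but one of the $j$ arguments are fixed. For $j=0$, an array is a single bit.

By Lemma 4.1, there is a set $I$ of $q^{m-1}$ points and a linear map that extends any assignment on $I$ to a word of $\mathcal C$. Applying this map along each axis extends any assignment on $I^g$ to a word of $\mathcal C^{\otimes g}$. Identify $[k]$ with $I^g$, and let $f_\sigma$ be the extension of $\sigma$.

**Stations.** A *station* is a triple of candidates. It is *free* if it is unused or the output of its last gate is spent. By Section 4.1, a gate started on a free station behaves as described. We reserve $2n$ stations for each level $j=1,\dots,g$, and three further stations. This gives $6ng+9$ candidates.

**Reading one bit.** We define a procedure $\mathrm{Read}_j$. Given $f\in\mathcal C^{\otimes j}$, an address $(p_1,\dots,p_j)$ and a free output station outside levels $1,\dots,j$, it produces a register of size $u\tau^j$ holding $f(p_1,\dots,p_j)$.

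The procedure $\mathrm{Read}_0$ is a LOAD of size $u$ on the output station. For $j\ge1$, it has three steps.

1. For each $p\in\mathbb F_q^m$, in a fixed order, run $\mathrm{Read}_{j-1}$ on the slice $f(\cdot,p)$ at address $(p_1,\dots,p_{j-1})$. Use a different level-$j$ output station for each $p$.
2. For each of the $\tau-1$ lines through $p_j$, XOR the registers of its other $q-1$ points. This takes $n-\tau$ gates in total. Run them on distinct further level-$j$ stations, in a fixed order.
3. On the output station, MERGE these $\tau-1$ results and the register of $p_j$.

The map $p\mapsto f(p_1,\dots,p_{j-1},p)$ belongs to $\mathcal C$, so all inputs in step 3 hold $f(p_1,\dots,p_j)$. The lines through $p_j$ partition the other points, so every intermediate register is spent exactly once. By induction, every gate starts on a free station, and all stations of levels at most $j$ are free when $\mathrm{Read}_j$ ends.

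The sequence of gate types, sizes and stations is fixed. The address affects only which registers appear in the segments, and hence only the rankings. The codeword affects only which candidate is called at each LOAD, and hence only the calls.

Let $\ell_j$ be the number of calls. Then $\ell_0=u$ and
$$
\ell_j=n\ell_{j-1}+\big(3(n-\tau)+2\tau\big)u\tau^{j-1}\le n\ell_{j-1}+3nu\tau^{j-1}.
$$
Since $\tau\le n/2$, we get $\ell_g\le un^g\big(1+3\sum_{j\ge0}2^{-j}\big)=7un^g$.

**Reading a parity.** Run $\mathrm{Read}_g$ on $f_\sigma$ at each of $c_1,\dots,c_w$, and XOR each new result into a running total. Two of the three extra stations hold the total alternately, starting with the first result. The third receives each later result.

This uses at most $w(7un^g+3A)\le10wn^gu$ calls. Calls come in groups of at least $u$ to one candidate, so there are at most $10wn^g$ groups, and hence at most that many runs.

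For the last claim, give every gate its own candidates and number them in order of use. There are at most two candidates per group of calls, and the call sequence is nondecreasing. ∎

### A.2 Parameters for Theorems 5.2 and 5.4

Take $m=\lceil5/\varepsilon\rceil$, which fixes $q,n,\tau$. Put
$$
w=\lceil s^{1/(2m)}+\log_2s\rceil+2,\qquad u=\lfloor B/s\rfloor .
$$
Choose $C\ge\max\{2m,12n+20\}$ so large that $28wn\le s^{1/m}$ for all $s\ge C$. In particular, $s^{1/m}\ge256$.

Let $g\ge1$ be the largest integer with $14wn^g\le s$. Then $n^g>s/(14wn)\ge2s^{1-1/m}$. Using $k=(n^g)^{1-1/m}$, $\tau^g\ge k$ and $u\ge B/(2s)$, we obtain
$$
2s^{1-2/m}\le k\le s,\qquad k\ge32w,\qquad s^{-2/m}B\le A\le B/14.\tag{2}
$$

Before its filler run, the good schedule makes at most $10wn^gu+4A\le14wn^gu\le B$ calls. It has at most $10wn^g+3\le s$ runs, so it belongs to $\Pi_s$.

The decoder and one filler candidate use $6ng+10\le M/2$ candidates. Thus any $1\le H\le M/4$ is feasible.

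If $M\ge4s$, we may use the nondecreasing decoder, since $20wn^g+1\le2s\le M/2$. Number the pairs $(h,b)$ after the decoder and the filler candidate last. The good schedules then also belong to $\Pi_\uparrow$.

### A.3 Overlap of Messages

For messages $\sigma,\sigma'$, let $\rho(\sigma,\sigma')=\frac1k\sum_i(-1)^{\sigma_i+\sigma'_i}$. The coordinates of a uniform query are independent, which gives the identity below. For fixed $\sigma'$ and uniform $\sigma$, Hoeffding's inequality gives the tail bound:
$$
\mathbb E_c[\chi_\sigma(c)\chi_{\sigma'}(c)]=\rho(\sigma,\sigma')^w,\qquad \mathbb P_\sigma\big(|\rho(\sigma,\sigma')|>1/2\big)\le2e^{-k/8}.\tag{3}
$$

## B Proof of Theorem 5.2

Set
$$
H=\lfloor M/4\rfloor,\qquad J=\Big\lceil\frac{16TB}{AH}\Big\rceil,\qquad \gamma^2=\min\Big\{\frac14,\frac{k}{16J}\Big\}.
$$
We reveal $c_t$ at the start of round $t$. The *transcript* consists of the meta algorithm's random seed, the queries and the observed labels.

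A round *touches* $h$ if its batch meets $W_h^0\cup W_h^1$. Let $V_h$ count such rounds. Touching $h$ requires taking all of $F_h^0$ or all of $F_h^1$, so
$$\sum_hV_h\le TB/A.\tag{4}$$

**Step 1: a truncated experiment.** Let $P_0$ be the law of the transcript when all signs are fair, and let $P_{h,\sigma}$ be its law under the parameter $(h,\sigma)$.

Fix $h$. Define $Q_{h,\sigma}$ in the same way as $P_{h,\sigma}$, except that $Y_{t,h}$ is fair once $J$ earlier rounds have touched $h$. Let $e_t$ indicate that round $t$ is one of the first $J$ rounds touching $h$. It is determined before the labels of round $t$ are seen. The likelihood ratio of $Q_{h,\sigma}$ to $P_0$ after $t$ rounds is
$$
\Lambda_t^\sigma=\prod_{i\le t}\big(1+e_i\gamma\chi_\sigma(c_i)Y_{i,h}\big).
$$
Under $P_0$, the process $(\Lambda_t^\sigma)^2(1+\gamma^2)^{-\sum_{i\le t}e_i}$ is a martingale with mean one. Therefore
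$$
\mathbb E_0(\Lambda_t^\sigma)^2\le(1+\gamma^2)^J\le e^{k/16}.\tag{5}
$$

Let $P_h$ and $Q_h$ be the joint laws of a uniform $\sigma$ and the corresponding transcript. They agree on the event $\{V_h\le J\}$. Since $|G|\le T$,
$$
\mathbb E_{P_h}G\le\mathbb E_{Q_h}G+2T\,Q_h(V_h>J).\tag{6}
$$

**Step 2: the parity is unpredictable under $Q_h$.** Let $\pi_t$ be the $Q_h$-posterior of $\sigma$ after $t-1$ rounds. Put $\mu_t=\sum_{\sigma'}\pi_t(\sigma')\chi_{\sigma'}(c_t)$.

The query $c_t$ is independent of $\sigma$ and the past. So $\mu_t$ is the conditional mean of $\chi_\sigma(c_t)$ given everything seen before the labels of round $t$. Draw $\sigma'$ from $\pi_t$, conditionally independently of $\sigma$. By (3),
$$
\mathbb E_{Q_h}\mu_t^2=\mathbb E_{Q_h}\rho(\sigma,\sigma')^w\le2^{-w}+Q_h\big(|\rho(\sigma,\sigma')|>1/2\big).
$$

Let $U_\sigma=\pi_t\{\sigma':|\rho(\sigma,\sigma')|>1/2\}\in[0,1]$. For every fixed transcript, (3) shows that the average of $U_\sigma$ over uniform $\sigma$ is at most $2e^{-k/8}$. Cauchy–Schwarz and (5) give
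$$
Q_h\big(|\rho(\sigma,\sigma')|>1/2\big)=\mathbb E_\sigma\mathbb E_0[\Lambda_{t-1}^\sigma U_\sigma]\le\sqrt{e^{k/16}\cdot2e^{-k/8}}=\sqrt2\,e^{-k/32}.
$$
Now use $k\ge32w$, the definition of $w$ and $M\le2^{s^{1/(2m)}}$. We obtain
$$
\mathbb E_{Q_h}\mu_t^2\le2^{2-w}\le\frac1{sM}.\tag{7}
$$
The value $\xi_t$ is determined before the labels of round $t$ are seen. Hence
$$
\mathbb E_{Q_h}G=\sum_t\mathbb E_{Q_h}[\mu_t\xi_t]\le\frac{T}{\sqrt{sM}}\le\frac T8.\tag{8}
$$

**Step 3: the truncation rarely matters.** Compare the transcript marginal of $Q_h$ with $P_0$. Their conditional laws differ only when $e_t=1$. In that case the observed sign has mean $\gamma\mu_t$ instead of zero.

A sign with mean $x$ has KL divergence at most $x^2$ from a fair sign. By the chain rule and (7), the divergence between the transcript laws is at most
$$
\frac{\gamma^2T}{sM}\le\frac{kT}{16JsM}\le\frac{kAH}{256\,BsM}\le\frac1{256}.
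$$
Pinsker's inequality gives $Q_h(V_h>J)\le P_0(V_h>J)+1/16$. By (4) and Markov's inequality, the average of $P_0(V_h>J)$ over $h$ is at most $TB/(AHJ)\le1/16$. So the average of $Q_h(V_h>J)$ is at most $1/8$.

**Step 4: conclusion.** Averaging (6) over $h$ and using (8) gives $\mathbb EG\le T/8+T/4\le T/2$. By (1), the Bayesian regret is at least $\gamma AT/4$.

If $J=1$, then $\gamma=1/2$. Otherwise $J\le32TB/(AH)$, and (2) with $H\ge M/8$ gives
$$
\frac k{16J}\ge\frac{kAH}{512\,TB}\ge\frac{s^{-4/m}\,sM}{4096\,T}.
$$
In both cases $\gamma\ge\frac1{64}s^{-2/m}\min\{1,\sqrt{sM/T}\}$. Therefore
$$
\frac{\gamma AT}4\ge\frac{s^{-4/m}}{256}B\min\{T,\sqrt{sMT}\}\ge s^{-\varepsilon}B\min\{T,\sqrt{sMT}\},
$$
where the last step uses $s^{1/m}\ge256$ and $5/m\le\varepsilon$. The same argument applies to the nondecreasing construction of Appendix A.2. ∎

## C Proof of Theorem 5.4

Use the parameters of Appendix A.2, with $H=1$ and $\gamma=1/2$.

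**Step 1: no fixed function correlates with many messages.** For independent uniform messages, (3) and $k\ge32w$ give $\mathbb E\rho^{2w}\le4^{-w}+2e^{-k/8}\le4^{1-w}$.

Put $\kappa(c,c')=\mathbb E_\sigma[\chi_\sigma(c)\chi_\sigma(c')]$. For independent uniform queries, $\mathbb E\kappa(c,c')^2=\mathbb E\rho^{2w}$. By Cauchy–Schwarz, every real function $\phi$ of the query satisfies
$$
\mathbb E_\sigma\big(\mathbb E_c[\phi\chi_\sigma]\big)^2=\mathbb E_{c,c'}[\phi(c)\phi(c')\kappa(c,c')]\le2^{1-w}\,\mathbb E_c\phi^2.\tag{9}
$$

**Step 2: the labels reveal little.** For a schedule $\alpha$ and a query $c$, let $\nu^b\in\{0,\dots,A\}$ be the number of examples of $Z^{1-b}$ taken by candidate $(1,b)$. The schedule and $\nu=(\nu^0,\nu^1)$ determine which calls return examples of $W_1^0$ and which return examples of $W_1^1$. All other labels are fair bits. We may therefore replace each round's observation by $(\nu,Y_{t,1})$, from which the meta algorithm can simulate the labels.

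Let $P_\sigma$ be the law of this new transcript, and let $P_0$ be its law with fair signs. Given $\alpha$, the distribution of $\nu$ is the same under both. Under $P_\sigma$, the sign has conditional mean $\gamma\,\mathbb E_c[\chi_\sigma\mid\nu]$.

The divergence of a fair sign from a sign with mean $x$ is $-\frac12\ln(1-x^2)$, which is at most $x^2$ for $|x|\le1/2$. Apply (9) to the indicator of each possible value of $\nu$. For fixed $\alpha$, the one-round divergence averaged over $\sigma$ is then at most
$$
\gamma^2\sum_{v:\,\mathbb P(\nu=v)>0}\frac{\mathbb E_\sigma\big(\mathbb E_c[\mathbf 1\{\nu=v\}\chi_\sigma]\big)^2}{\mathbb P(\nu=v)}\le\gamma^2(A+1)^22^{1-w}\le B^22^{-w-1}.
$$
The law $P_0$ does not depend on $\sigma$, so the chain rule yields
$$\mathbb E_\sigma\mathrm{KL}(P_0\|P_\sigma)\le TB^22^{-w-1}\le1/8.$$
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$.

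**Step 3: conclusion.** Write $\xi(\alpha,c)$ for the value of $\xi_t$ under schedule $\alpha$ and query $c$. Put $\psi(\alpha,\sigma)=\mathbb E_c[\chi_\sigma(c)\xi(\alpha,c)]\in[-1,1]$. By (9), $\mathbb E_\sigma|\psi(\alpha,\sigma)|\le2^{(1-w)/2}\le1/4$ for every $\alpha$.

A label-only algorithm chooses $\alpha^t$ independently of $c_t$. Changing measure from $P_\sigma$ to $P_0$ therefore gives
$$
\mathbb EG=\mathbb E_\sigma\mathbb E_{P_\sigma}\sum_t\psi(\alpha^t,\sigma)\le\frac T4+2T\cdot\frac14=\frac{3T}4 .
$$
By (1) and (2), the Bayesian regret is at least $AT/16\ge s^{-\varepsilon}BT$. ∎

## D Proof of Proposition 5.1

**Part (a).** Audibert et al. (2014) prove the following. For any action set in $\{0,1\}^d$ whose members have exactly $B$ ones, with adversarial coordinate losses in $[0,1]$ and semi-bandit feedback, some algorithm has expected regret at most $2\sqrt{2BdT}$ against every fixed action.

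With disjoint rankings, the $j$-th call to candidate $i$ returns its $j$-th entry. Apply the result with one coordinate for each pair $(i,j)$, so that $d=MB$.

**Part (b).** The bound $BT$ is trivial. For the other bound, draw $\alpha^t$ from the distribution $p_t(\alpha)\propto\exp(-\eta\sum_{i<t}\widehat L_i(\alpha))$ on $\Pi_s$, where
$$
q_t(x)=\sum_\alpha p_t(\alpha)\mathbf 1\{x\in S_t(\alpha)\},\qquad \widehat L_t(\alpha)=\sum_{x\in S_t(\alpha)\cap S_t(\alpha^t)}\frac{1-r_t(x)}{q_t(x)} .
$$
The estimate $\widehat L_t(\alpha)$ is nonnegative and conditionally unbiased for $B-r_t(S_t(\alpha))$.

Only the top $B$ entries of a ranking can be returned by its candidate. By Cauchy–Schwarz,
$$
\mathbb E\sum_\alpha p_t(\alpha)\widehat L_t(\alpha)^2\le B\,\mathbb E\sum_{x\in S_t(\alpha^t)}\frac1{q_t(x)}\le MB^2 .
$$
The standard exponential-weights inequality for nonnegative losses now bounds the regret by $\ln|\Pi_s|/\eta+\eta TMB^2/2$. Since $|\Pi_s|\le(MB)^s$, optimizing $\eta$ proves the claim. ∎

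## E Proof of Theorem 5.5

The key step is a stability property that holds for all rankings.

**Lemma E.1.** Let $d=\lfloor M/2\rfloor+1$, and let $\delta\ge1$ and $L\ge2$ be integers with $B\le\delta L^d$. Suppose that, in every prefix, the numbers of calls that $\alpha$ and $\alpha'$ make to any one candidate differ by at most $\delta$. Then, for any rankings,
$$|S(\alpha)\setminus S(\alpha')|\le5Md\,\delta L^{d-1}.$$

*Proof.* In this proof, time counts calls. Let $S_t$ and $S'_t$ be the sets selected by the first $t$ calls of $\alpha$ and $\alpha'$. Put $\Delta_t=|S_t\setminus S'_t|=|S'_t\setminus S_t|$.

Let $P_i(t)$ be the set of examples in $S_t\setminus S'_t$ that candidate $i$ took under $\alpha$. Let $N_i(t)$ be the set of examples in $S'_t\setminus S_t$ that it took under $\alpha'$.

At most one of these two sets is nonempty. Indeed, if $x\in P_i(t)$ and $y\in N_i(t)$, then $i$ chose $x$ over $y$ in one execution and $y$ over $x$ in the other. Also, in one step each set loses at most one element and $\Delta_t$ grows by at most one.

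Call $i$ *$\ell$-light at time $a$* if $|P_i(a)|+|N_i(a)|\le2\ell$.

**A one-scale bound.** Let $\mathcal L$ be the set of candidates that are $\ell$-light at time $a$. We claim that for $a\le t\le a+\ell$,
$$
\Delta_t-\Delta_a\le2M\delta+\min\Big\{\sum_{i\in\mathcal L}|P_i(t)|,\ \sum_{i\in\mathcal L}|N_i(t)|\Big\}.\tag{10}
$$
Let $\mathcal H=\{i:|P_i(a)|>2\ell\}$. Let $v$ and $v'$ be the numbers of calls to $\mathcal H$ during $(a,t]$ under $\alpha$ and $\alpha'$. Then $v-v'\le2M\delta$.

Whenever $\alpha'$ calls some $i\in\mathcal H$ in this interval, an element of $P_i(a)$ is still available to it. It therefore takes an example ranked at least as high, and every such example lies in $S_a$. Hence $|S_a\setminus S'_t|\le\Delta_a-v'$.

Candidates outside $\mathcal H\cup\mathcal L$ have $N_i(t)\neq\emptyset$, and thus $P_i(t)=\emptyset$. Consequently $|(S_t\setminus S_a)\setminus S'_t|\le v+\sum_{i\in\mathcal L}|P_i(t)|$. Adding the two bounds proves (10) with the first sum. The second follows by symmetry.

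**Induction over scales.** Put $\ell_j=\delta L^{j+1}$. We show the following by induction on $j$: if $0\le b-a\le\ell_j$ and at most $2j+1$ candidates are $\ell_j$-light at time $a$, then
$$\Delta_b-\Delta_a\le5M(j+1)\delta L^j.\tag{11}$$

For $j=0$ there is at most one light candidate, so the minimum in (10) is zero.

For $j\ge1$, apply (10) with $\ell=\ell_j$. Call $t\in[a,b]$ *calm* if the minimum there is at most $2M\ell_{j-1}$. If $b$ is calm, then (11) follows directly. Otherwise, let $t_0\ge a$ be the earliest time such that $[t_0,b]$ contains no calm time. Either $t_0=a$ or $t_0-1$ is calm, so
$$\Delta_{t_0}-\Delta_a\le2M\delta+2M\ell_{j-1}+1\le5M\delta L^j.$$

At each $t\in[t_0,b]$, one member of $\mathcal L$ has $|P_i(t)|>2\ell_{j-1}$ and a different member has $|N_i(t)|>2\ell_{j-1}$. Every candidate outside $\mathcal L$ has $|P_i(t)|+|N_i(t)|>\ell_j\ge2\ell_{j-1}$. So at most $2j-1$ candidates are $\ell_{j-1}$-light at time $t$.

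Split $(t_0,b]$ into at most $L$ intervals of length at most $\ell_{j-1}$. By induction, they add at most $L\cdot5Mj\delta L^{j-1}$ in total. This proves (11).

Finally, take $j=d-1$, $a=0$ and $b=B$. Here $2j+1\ge M$ and $\ell_j\ge B$. ∎

**Proof of the theorem.** Let $L=\lfloor T^{1/(d+2)}\rfloor$. If $L=1$, the claimed bound exceeds $BT$, so assume $L\ge2$. Put $s=\min\{B,ML^d\}$.

If $B\le L^d$, every schedule already belongs to $\Pi_s$. Otherwise let $\delta=\lceil B/L^d\rceil\le2B/L^d$. Given $\alpha$, cut it into consecutive pieces of length $\delta$, the last possibly shorter, and sort each piece. The result $\alpha'$ belongs to $\Pi_s$ and does not depend on the rankings. By Lemma E.1 and $d\le M$, it loses at most $10M^2B/L$ reward in each round.

Proposition 5.1(b) now gives
$$
R^*(\Pi_B)\le\frac{10M^2BT}{L}+BM\sqrt{2L^dT\ln(MB)} .
$$
Substituting $\frac12T^{1/(d+2)}\le L\le T^{1/(d+2)}$ completes the proof. ∎
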